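# Should the Battery Run Dry? Age of Actuation in a Wireless Power Transfer System Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the wireless power transfer system of Nikkhah, Ephremides and Pappas, where a receiver acts on every update for which it has energy. We allow arbitrary feedback-free schedules and ask whether minimizing the time-average Age of Actuation (AoA) ever requires sending more updates than the receiver can power. Suppose that the battery is infinite, that the data link alone succeeds with probability at least 3/4, and that simultaneous transmission is no better than time sharing. Then the answer is no: an evenly spaced schedule is optimal, and we give the minimum AoA explicitly. The same holds for success probability at least 2/3 if energy is sufficiently scarce relative to the interference loss and the data signal does not improve harvesting. For a sufficiently lossy data link with sufficiently scarce energy, the answer is yes. Finally, we find the exact infinite-battery optimum for both numerical setups of the original paper.

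## I. Introduction

In goal-oriented communication, an update is useful when it leads to an action. The Age of Information (AoI) is reset by each fresh reception. The *Age of Actuation* (AoA), introduced in [1], is reset only if the receiver also has the energy to act. In [1], a power transmitter supplies this energy over the channel that carries the data, and neither transmitter receives feedback.

The works [1], [2] optimize two random access probabilities, and [3] adds a data cache. The recent work [4] proves a threshold structure for a transmitter that observes the battery and the AoA. To our knowledge, the minimum time-average AoA over all feedback-free schedules has not been determined.

The closest results concern the AoI of an energy harvesting *transmitter*. With an infinite battery, uniform updating is optimal [5], also under erasures without feedback [6]. Evenly spaced sequences are classical in open-loop queue control [7], [8], and open-loop AoI schedules without a battery are studied in [9]. The lower bounds in [5], [6] rest on the fact that the attempt rate cannot exceed the energy rate.

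That constraint disappears when the battery is at the receiver. An update that finds the battery empty costs the receiver nothing, so the data transmitter may send too often and let the battery select among the updates. This selection depends on past outcomes that the transmitters cannot see. In this work, we ask whether it can be exploited.

Let $p$ and $q$ be the success probabilities of data and energy sent alone, and let $d_S\le p$ and $e_S$ be those under simultaneous transmission. Our contributions are the following.

- We derive a criterion that bounds the AoA of every schedule by examining a single interval in which the battery is empty.
- We show that, with an infinite battery, sending data once every $1+p/q$ slots and power in the other slots is optimal in each of two cases (Theorem 1):

  **(a)** $p\ge 3/4$ and $d_S/p+e_S/q\le 1$;

  **(b)** $p\ge 2/3$ and $e_S\le q\le\varepsilon_0(p-d_S)$, where $\varepsilon_0>0$ is an absolute constant.
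- We show that some condition on $p$ is necessary. For small $p$, sufficiently small $q$ and $e_S\le q$, every near-optimal schedule misses actuations at a positive rate (Theorem 2).
- We solve the two infinite-battery setups of [1], which lie outside (a) and (b) (Theorem 3).

## II. System Model

We use the model of [1], with $p=P_{d1}>0$, $q=P_{e2}>0$, $d_S=P_{d12}\le p$ and $e_S=P_{e12}$. In slot $t$, a data packet arrives with probability (w.p.) $d_t$ and an energy packet arrives w.p. $e_t$. The pair $(d_t,e_t)$ is set by the mode of the slot:

$$\mathsf D=(p,0),\qquad \mathsf E=(0,q),\qquad \mathsf S=(d_S,e_S),\qquad \text{idle}=(0,0).$$

Given the modes, all arrival indicators $D_t,E_t$ are independent, as in [1]. An actuation occurs if $D_t=1$ and $B(t)+E_t\ge1$. Any other data reception is a *miss*. A battery of size $m\le\infty$ starts with a fixed finite charge and evolves as

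$$B(t+1)=\min\{m,(B(t)+E_t-D_t)_+\}.$$

This recursion is monotone, so extra energy or a larger battery never removes an actuation. For lower bounds we may therefore replace idle slots by $\mathsf E$ and assume $m=\infty$ and $B(1)\ge1$.

A *schedule* is any random sequence of modes chosen independently of the channel. Thus, the transmitters share the slot numbering and may share randomness.

The AoA satisfies $A(1)=1$. We have $A(t+1)=1$ after an actuation in slot $t$, and $A(t+1)=A(t)+1$ otherwise. The AoI $I(t)$ is defined in the same way from data receptions, so $I(t)\le A(t)$. We write

$$\bar A=\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E A(t),$$

and likewise $\bar I$. For the schedules that we construct, the limits exist.

A schedule is *energy-neutral* if $\limsup_T T^{-1}\sum_{t\le T}\mathbb E(d_t-e_t)\le0$. Under any other schedule, the expected number of misses per slot has a positive upper limit.

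## III. Analytical Results

For bookkeeping, each slot carries an energy credit $\hat e_t$. We require only $\mathbb E e_t\le\mathbb E\hat e_t$, where the expectation is over the schedule. The *type* of a slot is $(d_t,e_t,\hat e_t)$. This section applies to any finite set of types containing $\mathsf D=(p,0,0)$ and $\mathsf E=(0,q,q)$.

We fix a horizon $T$, condition on the first $T$ types, and continue with $\mathsf{EDED}\cdots$. A sequence that ends in this alternation is called *completed*. Constants $C$ depend neither on $T$ nor on the sequence.

### A. Age of Information (AoI)

It is convenient to measure both ages forward in time. Let $R(t)$ be the number of slots from $t$ to the first actuation at or after $t$, counting both ends. Let $u_t$ be the mean of the same quantity for data receptions. Then

$$u_t=1+(1-d_t)u_{t+1}.$$

Cut the time axis after each actuation. A block of length $X$ contributes $X(X+1)/2$ to both $\sum A(t)$ and $\sum R(t)$. Hence $\sum_{t\le T}(R(t)-A(t))=A(T)(R(T)-1)$.

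We have $A(T)^2\le2\sum_{t\le T}A(t)$, and the mean of $R(T)$ given the first $T$ slots is bounded. With $S_T=\sum_{t\le T}\mathbb EA(t)$, this gives

$$\sum_{t\le T}\mathbb ER(t)\le S_T+C\sqrt{S_T}.\tag{1}$$

The same inequality relates $\sum u_t$ to the AoI. By Jensen's inequality, both remain valid after averaging over the schedule.

Choose an energy price $\kappa\ge0$, a target value $g$, and a function $h$ that is bounded above. Define the *slack*

$$\sigma_t=u_t+\kappa(d_t-\hat e_t)-g+h(u_t)-h(u_{t+1}).\tag{2}$$

It depends only on $u_{t+1}$ and the type of slot $t$. Summing gives

$$\sum_{t\le T}\big(u_t+\kappa(d_t-\hat e_t)\big)\ge gT+\sum_{t\le T}\sigma_t-C.\tag{3}$$

Thus, if the slack is always nonnegative, every energy-neutral schedule has $\bar I\ge g$.

### B. The Evolution of the Battery

Slot $t$ is *dry* if $B(t)+E_t=0$. Let $\pi_t$ be the probability of this event. An actuation occurs w.p. $d_t(1-\pi_t)$, so conservation of energy gives

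$$\sum_{t\le T}d_t(1-\pi_t)\le B(1)+\sum_{t\le T}e_t.\tag{4}$$

A *dry spell* starts at slot $k$ if an actuation in that slot leaves the battery empty. It consists of the subsequent slots before the next energy arrival, and may have length zero.

Let $\phi_k$ be the probability that a spell starts at $k$. Since $B(1)\ge1$, every dry slot belongs to exactly one spell. Therefore

$$\phi_t\le d_t(1-\pi_t),\qquad \pi_t=\sum_{k<t}\phi_kw_{k,t},\qquad w_{k,t}=\prod_{i=k+1}^t(1-e_i).\tag{5}$$

### C. Age of Actuation (AoA)

Let $y_t=t-1+u_t$ be the mean time of the first reception at or after $t$. If slot $t$ is not dry, that reception is an actuation. If it is dry, the next actuation is the first reception at or after the next energy arrival $\tau(t)>t$. Hence

$$\mathbb ER(t)=u_t+\pi_t\delta_t,\qquad \delta_t=\mathbb E\,y_{\tau(t)}-y_t.$$

Combining this with (3) and (4), we obtain

$$\sum_{t\le T}\mathbb ER(t)\ge gT+\kappa\sum_{t\le T}(\hat e_t-e_t)+\sum_{t\le T}\big[\sigma_t+\pi_t(\delta_t-\kappa d_t)\big]-C.\tag{6}$$

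The term $\delta_t-\kappa d_t$ can be negative, because a miss saves energy. We pay for it by distributing the slack among the dry spells.

Assume that all slacks are nonnegative. By (5), $\sigma_t\ge\pi_t\sigma_t+\phi_t\sigma_t/d_t$, where the last term is omitted if $d_t=0$. The last sum in (6) is then at least

$$\sum_{k\le T:\,d_k>0}\phi_k\Big[\frac{\sigma_k}{d_k}+\sum_{t=k+1}^Tw_{k,t}(\sigma_t+\delta_t-\kappa d_t)\Big].\tag{7}$$

Extending the inner sums to infinity changes (7) by at most $C$. Indeed, beyond $T$ the terms in parentheses are bounded and the weights decay geometrically, while $\sum_{k\le T}\phi_kw_{k,T}=\Pr(B(T+1)=0)\le1$.

Shift the indices so that $k=0$, and let $n=\tau(0)-1$ be the length of the spell. The extended bracket is the expectation of

$$\Gamma=\frac{\sigma_0}{d_0}+\sum_{t=1}^n(\sigma_t+y_{n+1}-y_t-\kappa d_t).$$

Substituting (2) and telescoping gives

$$\Gamma=\frac{\sigma_0}{d_0}+h(u_1)-h(u_{n+1})+nu_{n+1}+\frac{n(n+1)}2-gn-\kappa\sum_{t=1}^n\hat e_t.\tag{8}$$

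Averaging (6) over the schedule and using (1), we have proved the following criterion.

**Lemma 1.** *Suppose that all slacks are nonnegative on completed sequences. Then every energy-neutral schedule has $\bar A\ge\bar I\ge g$. If also $\mathbb E\Gamma\ge0$ for every completed sequence with $d_0>0$, then every schedule has $\bar A\ge g$.*

For the upper bounds, take $m=\infty$ and a deterministic schedule in which $\sum_{t\le T}(d_t-e_t)$ is bounded and both $\mathsf D$ and $\mathsf E$ occur with bounded gaps. The number $W$ of misses up to $T$ is at most $\max_{t\le T}(\sum_{i\le t}(D_i-E_i))_+$. Doob's inequality gives $\mathbb EW^2=O(T)$.

Every window of a suitable fixed length contains an $\mathsf E$ slot and a later $\mathsf D$ slot. It therefore contains an actuation w.p. at least $pq$, whatever the past. Thus the longest block $X_*$ in $[1,T]$ satisfies $\mathbb EX_*^4=O(\log^4T)$.

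The two ages agree on blocks without a miss, so

$$\sum_{t\le T}\mathbb E[A(t)-I(t)]\le\mathbb E[WX_*^2]=O(\sqrt T\log^2T).\tag{9}$$

Such a schedule has $\bar A=\bar I$.

## IV. Optimization

We write $x=1-p$, $s=1+p/q$ and $M=1/p+1/q=s/p$. The *even schedule* uses $\mathsf D$ in slots $\lceil s\rceil,\lceil2s\rceil,\dots$ and $\mathsf E$ elsewhere. It satisfies the conditions of (9).

### A. Optimization of the average AoI

Let $\Pr(J=j)=px^{j-1}$ for $j\ge1$, and let $N_j=\lceil js\rceil$. Define

$$\gamma=p\,\mathbb E[JN_J],\qquad \beta=\tfrac12\mathbb E[N_J(N_J-1)],\qquad c=\gamma-\tfrac12.$$

For all integers $X$ and $N$,

$$\frac{X(X+1)}2-NX+\frac{N(N-1)}2=\frac{(X-N)(X-N+1)}2\ge0.\tag{10}$$

In the even schedule, receptions have rate $1/M$, and each takes $J$ attempts. Attempts that are $j$ apart have distance $N_j-1$ or $N_j$, with average $js$. Equality holds in (10), so the average AoI is $\gamma-\beta/M$. With $\{\cdot\}$ denoting the fractional part, this equals

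$$G=\Big(1-\frac p2\Big)M+\frac12+\frac1{2M}\sum_{j\ge1}px^{j-1}\{js\}(1-\{js\}).\tag{11}$$

Note that $c=p\,\mathbb E[J(N_J-\frac12)]$ and $p^2\mathbb EJ^2=1+x$. The bound $|N_j-\frac12-js|\le\frac12$ and the Cauchy–Schwarz inequality give, respectively,

$$|c-(1+x)M|\le\frac12,\qquad 2\beta\ge\frac{c^2}{1+x}-\frac14.\tag{12}$$

We now construct $h$, using the effective potential method of [10]. Put

$$Q(u)=cu-\frac{u^2}2,\qquad f(u)=p\beta+Q(xu)-Q(u)=p\Big(\beta-cu+\frac{1+x}2u^2\Big).$$

Let $\mathcal H$ be the set of 1-periodic functions $H$ with $H(0)=0$ and $H(u)-u^2/2$ concave. At each $u$ there is a slope $b$ such that $H(u+v)\le H(u)+bv+v^2/2$ for all $v$. Taking $v=\pm1$ shows that $|b|\le1/2$, so $H$ is $\frac12$-Lipschitz. At a minimum point $b=0$, so $|H|\le1/8$. Thus $\mathcal H$ is convex and compact in the uniform norm.

Define

$$(\mathcal TH)(u)=\min_{L\in\mathbb Z}\big[f(u+L)+H(x(u+L))\big].$$

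Since $f''=1-x^2$, each bracket minus $u^2/2$ is concave. Hence $H\mapsto\mathcal TH-(\mathcal TH)(0)$ maps $\mathcal H$ continuously into itself. Schauder's theorem gives $H\in\mathcal H$ and a constant $\omega$ with $\mathcal TH=H+\omega$.

We claim that $\omega\ge0$. Start with $U_0=0$ and put $U_i=xU_{i-1}+L_i$, where $L_i$ attains the minimum at $u=xU_{i-1}$. Then

$$f(U_i)=\omega+H(xU_{i-1})-H(xU_i).$$

So $U_i$ and $L_i$ are bounded, and $f(U_i)$ has average $\omega$.

Set $L_i=0$ for $i\le0$ and $X_i=L_i+\dots+L_{i-J+1}$. Conditioning on whether $J=1$ gives

$$\mathbb EX_i=U_i,\qquad \operatorname{Var}X_i=x\operatorname{Var}X_{i-1}+pxU_{i-1}^2.$$

Let overlines denote averages over $i$, along a subsequence on which they converge. Then

$$\overline L=p\overline U,\qquad \overline{\mathbb EX^2}=(1+x)\overline{U^2},\qquad \overline{\mathbb E[N_JX]}=\gamma\overline U.$$

Averaging (10) with $X=X_i$ and $N=N_J$ yields $0\le\overline{f(U)}/p=\omega/p$, as claimed.

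Let $h=Q+H$. This function is concave with $h(0)=0$, and

$$h(u+1)=h(u)+\gamma-u-1,\qquad h(u)\le\frac{c^2}2+\frac18-\frac{(u-c)_+^2}2.\tag{13}$$

Choose $\kappa=\beta/(qM)$ and $g=G=\gamma-\kappa q$. By (13), a slot of type $(d,e,\hat e)$ with $u_{t+1}=u$ has slack

$$\sigma=\kappa(d+q-\hat e)+h((1-d)u)-h(u).\tag{14}$$

This is zero for the types $(0,e,q)$. For the types $(p,e,0)$, the identity $\kappa(p+q)=p\beta$ gives

$$\sigma=f(u)+H(xu)-H(u)\ge\omega\ge0.$$

Suppose now that $d_S/p+e_S/q\le1$. Replace each $\mathsf S$ slot independently by type $(p,e_S,0)$ w.p. $d_S/p$, and by type $(0,e_S,q)$ otherwise. This preserves the joint law of all arrivals, and the mean credit $q(1-d_S/p)$ is at least $e_S$. By Lemma 1, $G$ is then the minimum average AoI of energy-neutral schedules, for every $p$ and $q$.

### B. Optimization of the average AoA: a reliable data link

We now drop energy neutrality in cases (a) and (b). By (13), equation (8) becomes

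$$\Gamma=\frac{\sigma_0}{d_0}+h(u_1)-h(n+u_{n+1})+\kappa\sum_{t=1}^n(q-\hat e_t).$$

Concavity gives $h((1-d_0)u_1)\ge(1-d_0)h(u_1)$. Using (14), we obtain

$$\Gamma\ge\frac{\kappa(d_0+q-\hat e_0)}{d_0}-h(n+u_{n+1})+\kappa\sum_{t=1}^n(q-\hat e_t).\tag{15}$$

Let $t_1\ge1$ be the first slot of the continuation with $d_{t_1}>0$. If $n<t_1$, then $y_1=\dots=y_{n+1}$, so $\Gamma\ge0$ by its definition. It suffices to condition on $n\ge t_1$.

In both cases $e_t\le q$ and $u_t\ge1/p$. Given $n\ge t_1$, the length $n$ therefore stochastically dominates a geometric variable $Z\ge1$ with mean $1/q$. By (13),

$$2\,\mathbb E[h(n+u_{n+1})\mid n\ge t_1]\le c^2+\tfrac14-V,\qquad V=\mathbb E(Z+1/p-c)_+^2.\tag{16}$$

For $q<1$, put $\ell=-1/\ln(1-q)$. Integrating $\Pr(Z>t)\ge\exp(-t/\ell)$ gives

$$\mathbb E(Z-a)_+^2\ge2\ell^2\exp(-a/\ell),\qquad a\ge0.\tag{17}$$

*1) Case (a).* We use the random replacement of Section IV-A. Every slot with $d_t>0$ then has $d_t=p$ and $\hat e_t=0$. The first term of (15) equals $\beta$. The last term is at least $\kappa q=\beta/M$, because of slot $t_1$.

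Put $\zeta=(1+x)M$. By (12) and (16), it suffices to prove

$$V\ge\Delta:=\frac{c^2}{\zeta}(xM-1)+\frac12+\frac1{4M}.\tag{18}$$

Here $x\le1/4$ and $M\ge2$. If $M\le4$, then $xM\le1$ and $c^2/\zeta\ge\zeta-1$. The product $(M-1+xM)(1-xM)$ decreases in $x$, so

$$\Delta\le\frac12+\frac1{4M}-\Big(\frac{5M}4-1\Big)\Big(1-\frac M4\Big).\tag{19}$$

For $M\le3$, this is at most $5/8-11/16<0$, which proves (18).

Now let $M=4+v$ with $v>-1$. If $xM\ge1$, then $\zeta\ge5$ and

$$c^2/\zeta\le\zeta+1+1/(4\zeta)\le5M/4+1.05.$$

Together with (19), this yields

$$\Delta\le\begin{cases}0.59+0.6875v,&-1<v\le0,\\0.57+1.5125v+0.3125v^2,&v\ge0.\end{cases}\tag{20}$$

Since $M>3$, we have $q<3/5$ and $\ell>1$. The inequality $\coth y\le1/y+y/3$ gives $1/q\le\ell+\frac12+\frac1{12\ell}\le\ell+\frac7{12}$. Hence

$$M\le\ell+\frac{23}{12},\qquad c-\frac1p\le\frac5{4q}+\frac56\le\frac{5\ell}4+\frac{25}{16}.$$

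Now (17) gives

$$V\ge2\exp(-5/4)\Big(\ell\exp\Big(-\frac{25}{32\ell}\Big)\Big)^2\ge0.57\Big(\ell-\frac{25}{32}\Big)^2\ge0.57(v+1.3)^2.$$

Subtracting the two bounds in (20) leaves

$$0.57v^2+0.7945v+0.3733\quad\text{and}\quad 0.2575v^2-0.0305v+0.3933.$$

Both have negative discriminant, so (18) holds.

*2) Case (b).* We give $\mathsf S$ the type $(d_S,e_S,q)$. Uniformly in $p\ge2/3$, (12) and (17) give

$$qc=1+x+O(q),\qquad 2q^2\kappa\ge1+x-O(q),\qquad q^2V\ge2\exp(-1-x)-O(q).$$

Since $H$ is $\frac12$-Lipschitz, the slack (14) of $\mathsf S$ is at least

$$d_S\Big[\kappa-\gamma u+\Big(1-\frac{d_S}2\Big)u^2\Big]\ge d_S\Big[\kappa-\frac{\gamma^2}{2(2-d_S)}\Big]\ge\frac{d_S}{q^2}\Big[\frac{p-d_S}4-O(q)\Big].$$

This is nonnegative when $\varepsilon_0$ is small.

In (15), the first term is at least $\kappa$ and the last term is nonnegative. Thus (16) gives

$$2q^2\,\mathbb E[\Gamma\mid n\ge t_1]\ge2\exp(-1-x)-x(1+x)-O(q).$$

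For $x\le1/3$, the main term is at least $2\exp(-4/3)-4/9>0.08$. Lemma 1 now applies in both cases, and (9) supplies the matching upper bound.

**Theorem 1.** *In cases (a) and (b), every feedback-free schedule has $\bar A\ge G$ for every battery size, where $G$ is given by (11). With an infinite battery, the even schedule attains $\bar A=G$.*

*Remark 1:* The infinite-battery expression of [1] for random access is at least $1/q$ when $e_S\le q$, whereas $G\sim(1-p/2)/q$ as $q\to0$. The first term of (11) is the value $(2-p)/(2p)$ of [6], scaled by the spacing $s$. The new part of Theorem 1 is the lower bound for schedules that exceed the energy budget.

### C. Optimization of the average AoA: a lossy data link

Assume $e_S\le q$. We first bound the AoI of energy-neutral schedules for arbitrary $p$. Give $\mathsf S$ the credit $q$ and take

$$h(u)=\frac{(2-p)u}q-\frac{u^2}2,\qquad \kappa=\frac{1-p/2}{q^2},\qquad g=\kappa q+\frac12.$$

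Formula (14) holds for this choice, and gives $\sigma\ge d(1-p/2)(u-1/q)^2\ge0$. Hence every energy-neutral schedule has

$$\bar A\ge\frac{1-p/2}q+\frac12.\tag{21}$$

We now construct a schedule that does better when $p$ is small.

*1) Scarce energy.* Fix $\lambda>0$ and a smooth positive function $\mu$ of period $\theta$. Let $\epsilon=\theta/\lfloor\lambda\theta/q\rfloor$. Independently in each slot $t$, use $\mathsf D$ w.p. $\epsilon\mu(\epsilon t)/p$, and use $\mathsf E$ otherwise. Take $m=2$.

For fixed $p$ and $q\to0$, data arrive w.p. $\epsilon\mu(\epsilon t)$ and energy arrives w.p. $\epsilon(\lambda+o(1))$. Consider

$$r_i=\Pr(B\ge i),\qquad u=\epsilon\,\mathbb E[R\mid B\ge1],\qquad w=\epsilon\,\mathbb E[R\mid B=0].$$

Their one-step recursions are consistent Euler schemes for

$$r_1'=\lambda(1-r_1)-\mu(r_1-r_2),\qquad r_2'=\lambda(r_1-r_2)-\mu r_2,$$

$$u'=\mu u-1,\qquad w'=\lambda(w-u)-1.$$

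The affine one-period maps therefore converge, forward in time for $(r_1,r_2)$ and backward for $(u,w)$. The linear parts of the limits have spectral radius below one, since the battery chain is irreducible and an actuation is possible from every state. Hence the periodic solutions converge too.

Let $\langle\cdot\rangle$ denote the average over a period. Since $A$ and $R$ have the same time average,

$$q\bar A\to\Phi:=\lambda\langle r_1u+(1-r_1)w\rangle.$$

This limit does not depend on $p$.

Put $\tilde u=w-1/\lambda$. Averaging the identity $(r_1u)'=\lambda(1-r_1)u+\mu r_2u-r_1$ eliminates $\langle r_1\rangle$ and gives

$$\Phi=1+2\lambda\langle r_1u\rangle-\lambda\langle r_1\tilde u\rangle-\langle\mu r_2u\rangle.$$

*2) Light load.* Keep $\mu$ fixed and let $\lambda\to0$. Let $a$ and $b$ be the periodic solutions of $a'=1-\mu a$ and $b'=a-\mu b$.

A periodic solution of $y'=k-\mu y$ satisfies $\|y\|_\infty\le\|k\|_\infty/\min\mu$. Applying this repeatedly gives $r_2=O(\lambda)$, then $r_1=O(\lambda)$, then $r_2=O(\lambda^2)$, and finally

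$$r_1=\lambda a+O(\lambda^2),\qquad r_2=\lambda^2b+O(\lambda^3).$$

Also, $\tilde u'=\lambda(\tilde u-u)$ implies $\tilde u=\langle u\rangle+O(\lambda)$. Therefore

$$\Phi=1+\lambda^2F+O(\lambda^3),\qquad F=2\langle au\rangle-\langle a\rangle\langle u\rangle-\langle\mu bu\rangle.\tag{22}$$

*3) Choice of the modulation.* Let

$$\xi(z)=-\frac\theta{20}\Big(\cos\frac{2\pi z}\theta+\cos\frac{4\pi z}\theta\Big).$$

Since $|\xi_z|<1$, the change of time $t=z+\xi(z)$ defines a positive $\theta$-periodic rate $\mu=dz/dt$. Write $[\cdot]$ for averages in $z$, so that $\langle k\rangle=[k(1+\xi_z)]$. The equations become

$$a+a_z=u-u_z=1+\xi_z,\qquad b+b_z=a^2+aa_z.$$

Let $K=(1+d/dz)^{-1}$ act on periodic functions. Then $b=(a^2+K(a^2))/2$. Integration by parts gives

$$\langle a\rangle=[a^2],\qquad \langle u\rangle=[u^2],\qquad 2\langle au\rangle=[a^3]+[a^2u].$$

Write $a=1+\alpha$ and $u=1+\nu$, where $[\alpha]=[\nu]=0$. Substitution in (22) yields

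$$F=2[\alpha^2]+[\alpha\nu]-[\nu^2]+[\alpha^3]+\tfrac12[\alpha^2\nu]-[\nu K\alpha]-\tfrac12[\nu K(\alpha^2)]-[\alpha^2][\nu^2].\tag{23}$$

Now let $\theta\to0$. Since $\|Kk\|_\infty\le\|k\|_\infty$ and $(Kk)_z=k-Kk$, we have $Kk=[k]+O(\theta\|k\|_\infty)$. The same estimate holds for $(1-d/dz)^{-1}$.

Let $\Xi=O(\theta^2)$ be the zero-mean primitive of $\xi$. These estimates give

$$\alpha=\xi-\Xi+O(\theta^3),\qquad \nu=-\xi-\Xi+O(\theta^3),\qquad K\alpha=\Xi+O(\theta^3).$$

Because $[\xi\Xi]=0$, the first three terms of (23) cancel up to $O(\theta^4)$. Using also $[\nu]=0$, each of the last three terms is $O(\theta^4)$. The cubic terms remain:

$$F=\tfrac12[\xi^3]+O(\theta^4)=-\frac{3\theta^3}{64000}+O(\theta^4).$$

Fix $\theta$ so that $F<0$. Then fix $\lambda$ so that $\Phi<1$, and set $\eta=(1-\Phi)/2$. Comparison with (21) gives the following result.

**Theorem 2.** *There is an absolute constant $\eta>0$ with the following property. For every $p$ and all sufficiently small $q$, depending on $p$, some feedback-free schedule has $\bar A\le(1-\eta)/q$ for every battery size $m\ge2$.*

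*If also $p<2\eta$ and $e_S\le q$, this schedule beats every energy-neutral schedule by at least $(\eta-p/2)/q$, even when the latter has an infinite battery.*

*Remark 2:* In the limit, the battery is a queue with Poisson arrivals and service rate $\mu(t)$, and the actuations are its departures. For a stable infinite-buffer queue with constant $\mu$, Burke's theorem [11] gives mean age $1/\lambda$. The inequality $\Phi<1$ shows that a periodic modulation that never observes the queue can lower this value. The leading term of the gain comes from the skewness of the timing offset $\xi$.

## V. Numerical Results

We consider the two setups of [1], taking the tabulated probabilities as exact. Both have $p=1$ and $e_S>q$, so Theorem 1 does not apply. We verify Lemma 1 directly, with $\hat e_t=e_t$. Since $\Gamma\ge0$ when $n=0$, we condition on $n\ge1$.

*1) First setup: $q=0.2$, $d_S=0.62$, $e_S=0.23$.* Take $g=3.5$ and $\kappa=12.5$. Let $h$ interpolate $Q(u)=5.5u-u^2/2$ linearly between the integers. Then $Q-1/8\le h\le\min\{Q,15\}$. The function $h$ is concave, vanishes at zero, and satisfies the recursion in (13) with $\gamma=6$. So (14) and (15) apply.

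The slacks of $\mathsf E$ and $\mathsf D$ are $0$ and $15-h(u)$. The slack of $\mathsf S$ is at least $7.25-3.41u+0.4278u^2>0$.

The first term of (15) exceeds $11.89$. Only $\mathsf S$ slots contribute negatively to the last term, each by $0.375$. The spell contains at most $1/0.23$ of them in conditional expectation, since each $\mathsf S$ slot reached after slot 1 ends it w.p. $0.23$. Finally,

$$h(n+u_{n+1})\le15-\sum_{j=1}^n(j-5)_+,\qquad \Pr(n\ge j\mid n\ge1)\ge0.77^{j-1}.$$

Thus

$$\mathbb E[\Gamma\mid n\ge1]\ge11.89-15-\frac{0.375}{0.23}+\frac{0.77^5}{0.23^2}>0.3.$$

By (9), repeating $\mathsf{EEEEED}$ attains $g$.

*2) Second setup: $q=0.6$, $d_S=0.34$, $e_S=0.63$.* Take $g=862/465$ and $\kappa=68/31$. Put $\gamma=g+0.6\kappa=1474/465$, and note that $1+\kappa-g=2\gamma-5$. Every $u_t$ lies in $\{1,1.66\}\cup[2,\infty)$. Define

$$h(1)=0,\quad h(1.66)=\gamma-2.34,\quad h(u)=\min\{\gamma-2+0.66(u-2),\,2\gamma-5\}\ \text{ for }u\ge2.$$

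The slack of $\mathsf D$ is $2\gamma-5-h(u)\ge0$. Substitution in (2) gives the other slacks:

| | $u=1$ | $u=1.66$ | $u\ge2$ |
|---|---|---|---|
| $\mathsf E$ | $0$ | $0$ | $\ge0.34(u-2)$ |
| $\mathsf S$ | $0$ | $3.178696-\gamma>0$ | $\ge0$ |

We have $u-h(u)\ge4-\gamma$, and $nu-h(u)\ge n$ for $n\ge2$. Since $g+0.63\kappa<3.236$, equation (8) gives, for $n\ge1$,

$$\Gamma\ge h(u_1)+\kappa\sum_{t=1}^n(0.63-e_t)-1.472+0.065\cdot\mathbf 1_{\{n=1\}}+\sum_{j=3}^n(j-2.236).$$

The conditional mean of the last sum is at least $\sum_{j\ge3}0.37^{j-1}(j-2.236)>0.293$. There are two cases.

- If slot 1 or slot 2 is $\mathsf D$, that slot belongs to the spell and contributes $0.63\kappa>1.38$. Since $h\ge0$, the conditional mean of $\Gamma$ is positive.
- Otherwise $u_1\ge2$, so $h(u_1)>1.169$. Also $\Pr(n=1\mid n\ge1)\ge0.6$. The conditional mean is at least $1.169-1.472+0.039+0.293>0$.

To attain $g$, repeat a period of 20 frames $\mathsf{ESD}$ and 11 frames $\mathsf{EED}$. The mean numbers of data and energy arrivals per period are both $37.8$, so (9) applies. The average AoI is $(20\cdot5.32+11\cdot6)/93=862/465$.

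**Theorem 3.** *With an infinite battery and the tabulated probabilities of [1], the minimum average AoA over all feedback-free schedules is $7/2$ in the first setup and $862/465$ in the second.*

The following table compares these values with the optimal random access expression of [1], evaluated at the same probabilities.

| | Best random access | Best feedback-free schedule | Reduction |
|---|---|---|---|
| Setup 1 | 4.348 | 3.500 | 19.5% |
| Setup 2 | 2.048 | 1.854 | 9.5% |

In the first setup, the best random access keeps both transmitters on in every slot. The optimal schedule above never has them on together.

## VI. Conclusion

We asked whether transmitters without feedback should ever let the actuator's battery run dry. With an infinite battery, they gain nothing by doing so in the reliable-link cases (a) and (b), or in the two setups of [1]. In these cases we found the exact minimum AoA. For a sufficiently lossy link with sufficiently scarce energy, they gain strictly.

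We do not claim that the thresholds $3/4$ and $2/3$ are sharp, and we have not evaluated $\varepsilon_0$ or $\eta$. The boundary between the two behaviors remains open, as do the exact optimum for lossy links, for finite batteries, and for other simultaneous-transmission probabilities.

## References

[1] A. Nikkhah, A. Ephremides, and N. Pappas, "Age of actuation in a wireless power transfer system," arXiv:2303.00507, 2023.

[2] A. Nikkhah, A. Ephremides, and N. Pappas, "Age of actuation and timeliness: Semantics in a wireless power transfer system," arXiv:2312.13919, 2023.

[3] A. Nikkhah, A. Ephremides, and N. Pappas, "Age of actuated information and age of actuation in a data-caching energy harvesting actuator," arXiv:2401.17011, 2024.

[4] A. Nikkhah, A. Ephremides, and N. Pappas, "When fresh information is not enough: Age-of-actuation-optimal scheduling for energy-harvesting actuators," arXiv:2610.22304, 2026.

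[5] X. Wu, J. Yang, and J. Wu, "Optimal status update for age of information minimization with an energy harvesting source," arXiv:1706.05773, 2017.

[6] S. Feng and J. Yang, "Age of information minimization for an energy harvesting source with updating erasures: Without and with feedback," arXiv:1808.05141, 2018.

[7] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, no. 4, 1985.

[8] E. Altman, B. Gaujal, and A. Hordijk, "Multimodularity, convexity, and optimization properties," *Math. Oper. Res.*, vol. 25, no. 2, 2000.

[9] M. Wegener and E. A. Jorswieck, "Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules," arXiv:2608.02231, 2026.

[10] W. Chou and R. B. Griffiths, "Ground states of one-dimensional systems using effective potentials," *Phys. Rev. B*, vol. 34, 1986.

[11] P. J. Burke, "The output of a queuing system," *Oper. Res.*, vol. 4, no. 6, 1956.
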